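# Gradient Descent Finds Rate-Optimal Deep ReLU Nets for Generic Composite Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep ReLU nets can learn composite functions at rates independent of the input dimension, but the known guarantees presuppose that a nonconvex problem has been solved. We prove that gradient descent attains these rates for generic superpositions, of any fixed depth, of sums and univariate functions of smoothness $r>1$. On $m$ noisy samples, clipped gradient descent on a structured deep ReLU net, run from $\log^2m$ random starting points, has generalization error $O((\log m/m)^{2r/(2r+1)})$. This covers every generalized additive model with a nowhere flat link and at least two active inputs, and an open dense set of components on every composition tree. The key is a Lipschitz stability theorem for recovering components from their composition. As a consequence, a rate-optimal global minimum of empirical risk minimization on over-parameterized deep ReLU nets can be computed in $O(m^2\log^3m)$ operations.

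## I. Introduction

The main statistical explanation for the power of depth is that deep nets adapt to composite structure. An $r$-smooth function of $d$ variables can in general be learned only at the rate $m^{-2r/(2r+d)}$. If the function is built from sums and univariate functions, empirical risk minimization (ERM) attains $m^{-2r/(2r+1)}$ up to logarithms [2]–[5].

These theorems do not say how the minimizer is found. Lin, Wang and Zhou [1] described two ways to reconcile them with optimization. The first is to prove convergence of gradient methods on under-parameterized nets, for which they knew of no analysis even under strong assumptions on the data. The second is to prove generalization for over-parameterized nets. Along the second route they showed that *perfect global minima* exist: nets that interpolate the data and attain almost optimal rates, in particular for generalized additive models $h(\sum_jf_j(x^{(j)}))$. They left open how to find one.

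Existing guarantees for trained networks fall short of this goal in three respects.

- *Rate.* Convergence and generalization are understood in the kernel regime [6]–[8], but kernel methods do not attain the composite rate (see Proposition 1).
- *Model.* Dimension-free rates for gradient descent are known for sums of low-dimensional functions and for models with linear inner functions [9]–[11]. There, no nonparametric function has to be learned through another.
- *Asymptotics.* Results on learning nonlinear features [12], [13] treat polynomial features in growing dimension and do not give nonparametric minimax rates.

The gap between composite rates and gradient training is noted again in [14]. This leads to the following problem.

**Problem 1.** *Can gradient descent from random initialization find a deep ReLU net with the optimal rate for composite functions whose components are all unknown and nonparametric? Can a perfect global minimum be computed in polynomial time?*

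We answer both questions affirmatively for generic targets. Our tool is a stability inequality: to first order, a change of the components is no larger than a constant times the change of the output, apart from affine rescalings of hidden nodes.

There are two main contributions. First, stability creates a basin for gradient descent whose probability under random initialization stays bounded below as the sample and the network grow. Second, stability is generic on every composition tree, whatever its depth and width, even though all branches share the same inputs and the components need not be monotone.

Section II presents the algorithm and its guarantee. Section III establishes stability and derives the consequence for global minima. Section IV discusses related work, and Section V contains the proofs.

## II. Gradient Descent on Under-Parameterized Deep Nets

Let $d\ge2$, $\mathbb I^d=[-1,1]^d$ and $\sigma(t)=\max\{t,0\}$. The $L^2$ norm $\|\cdot\|$, variances and covariances refer to the uniform distribution on $\mathbb I^d$. We observe
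$$y_i=f^*(x_i)+\xi_i,\qquad i=1,\dots,m.$$
The $x_i$ are i.i.d. from a law $\rho$ whose density with respect to the uniform distribution lies in $[1/\Delta,\Delta]$. The $\xi_i$ are independent of each other and of the inputs, with $\mathbf Ee^{t\xi_i}\le e^{t^2/2}$ for all $t$. This includes the bounded noise of [1]. We write $P_m$ for the sample average, and $\|\cdot\|_m$, $\|\cdot\|_\rho$ for the empirical and population $L^2$ norms.

A *composition tree* $\mathcal T$ is a finite directed acyclic graph with $d$ input nodes, some hidden nodes and a root $o$, subject to the following rules.

- Each hidden node has exactly one outgoing edge, and the root has none.
- A hidden node either receives one edge from each input, in which case it is called *basic*, or receives edges only from hidden nodes, at least two of them.
- The root receives edges only from hidden nodes, at least one of them. We fix one such edge $e_0$.

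Each edge $e$ carries a *component* $g_e\in C^1(\mathbb R)$. With $z_e$ denoting the value at the tail of $e$, define
$$z_j=x^{(j)}\ \text{ for inputs},\qquad q_e=g_e(z_e),\qquad z_v=\sum_{e\to v}q_e,\qquad F_g=z_o.\tag{1}$$
One hidden node gives the generalized additive model. Several basic nodes joined to the root give Kolmogorov's form $\sum_bh_b(\sum_jf_{bj}(x^{(j)}))$. Every nested model of [2] and every Kolmogorov–Arnold network [15] can be written as (1), by duplicating nodes and inserting identity or zero components.

Varying $g$ in a direction $u=(u_e)$ produces the first-order changes
$$\dot z_j=0\ \text{ for inputs},\qquad \dot q_e=u_e(z_e)+g_e'(z_e)\dot z_e,\qquad \dot z_v=\sum_{e\to v}\dot q_e.\tag{2}$$
Thus
$$A_gu:=\dot z_o=\sum_ea_e\,u_e(z_e),$$
where $a_e$ is the product of the slopes $g'_{e'}(z_{e'})$ over the edges $e'$ that follow $e$ on the way to the root. Rescaling a hidden node, or moving constants between edges, can be done without changing $F_g$. Stability says that every other variation is visible in the output.

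**Definition 1.** The tuple $g$ is *$\kappa$-stable* if $\operatorname{Var}z_w\ge1/\kappa$ for all hidden $w$, and for every continuous $u$ there are numbers $\alpha_v,\beta_e$, with $\alpha_o=0$, such that
$$\sum_v\sum_{e\to v}\|\dot q_e-\alpha_vq_e-\beta_e\|\le\kappa\|A_gu\|.\tag{3}$$

For $r=s+\mu>1$ with $s\in\mathbb N$ and $0<\mu\le1$, let $\|\cdot\|_{C^r}$ be the sum of the sup norms of the derivatives of orders $0,\dots,s$ and the $\mu$-Hölder constant of the last one. Put
$$\mathcal W_{r,c_0,\kappa}=\{F_g:\ g\text{ is }\kappa\text{-stable},\ \max_e\|g_e\|_{C^r}\le c_0\}.$$

We now describe the network. Take a compactly supported orthonormal wavelet basis $\{\psi_\lambda\}$ of $L^2(\mathbb R)$ with more than $r$ derivatives and vanishing moments [16]. Write $|\lambda|\ge0$ for the level, placing the scaling functions at level zero. Let $I$ be linear interpolation at the knots $\mathbb Z/\lceil\sqrt m\,\rceil$. For a constant $B$, set
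$$n=(m/\log m)^{1/(2r+1)},\qquad g_{\theta,e}=\sum_\lambda\theta_{e,\lambda}\,I\psi_\lambda,\qquad f_\theta=F_{g_\theta}.$$
The sum runs over those $\lambda$ with $2^{|\lambda|}\le n$ for which the support of $\psi_\lambda$ meets $[-B,B]$.

Each $g_{\theta,e}$ is a shallow ReLU net. Hence $f_\theta$ is a deep ReLU net of bounded depth with $O(\sqrt m)$ nonzero weights, which are affine functions of $O(n)$ trained parameters. These parameters are kept in the box
$$\Theta=\{\theta:\ |\theta_{e,\lambda}|\le B2^{-|\lambda|(r+1/2)}\}.$$
The objective is the empirical risk plus a penalty that centers and scales the hidden values:
$$\mathcal L(\theta)=\tfrac12P_m(f_\theta-y)^2+\tfrac12|N(\theta)|^2,\qquad N(\theta)=\Big((P_mq_e^\theta)_{e\ne e_0},\ (P_m(z_w^\theta)^2-1)_{w\text{ hidden}}\Big).$$
Gradients are computed by backpropagation, using right derivatives at knots.

**Algorithm.** Let $\Pi$ clip each coordinate to its interval in $\Theta$ and then round it toward zero to a multiple of $m^{-2}$.

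1. Draw a uniform point of $\Theta$, and apply $\Pi$ to obtain $\theta_0$.
2. Perform $m$ steps $\theta_{k+1}=\Pi(\theta_k-\eta\nabla\mathcal L(\theta_k))$ with $\eta=1/(n\log m)$.
3. Make $\lceil\log^2m\rceil$ independent runs. Return the net $\hat f$ with the smallest empirical risk among all iterates.

With the wavelets tabulated, this takes $O(m^2\log^3m)$ arithmetic operations.

**Theorem 1.** *Let $r>1$. There is $B_0$, depending on $\mathcal T,r,c_0,\kappa,\Delta$ and the wavelet basis, such that for every fixed $B\ge B_0$,*
$$\sup_{f^*\in\mathcal W_{r,c_0,\kappa}}\mathbf E\|\hat f-f^*\|_\rho^2\le C\Big(\frac{\log m}{m}\Big)^{\frac{2r}{2r+1}},\tag{4}$$
*where $C$ is independent of $m$. For large $m$, a single run attains this error with probability bounded below independently of $m$.*

## III. Perfect Global Minima for Generic Composite Functions

Theorem 1 is useful only if stable targets are plentiful. For generalized additive models there is an explicit and mild criterion.

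**Theorem 2.** *Let $h,f_1,\dots,f_d$ be $C^1$. Suppose that at least two of the $f_j$ are nonconstant on $[-1,1]$, and that $h$ is not constant on any interval of positive length in the range of $\sum_jf_j(x^{(j)})$. Then $(h,f_1,\dots,f_d)$ is $\kappa$-stable for some $\kappa$.*

If $h$ and the $f_j$ have different degrees of smoothness, both above one, we apply Theorem 1 with the smaller. This gives the exponent that [1] obtained by an existence argument.

On a general tree the hidden nodes are functions of the same $d$ variables, and there may be far more than $d$ of them. Variations on different branches can then cancel. Our main structural result shows that this is exceptional. We give $C^k(\mathbb R)$ the topology of locally uniform convergence of derivatives up to order $k$.

**Theorem 3.** *Let $\mathcal T$ be any composition tree and let $D\ge D_0(\mathcal T)$. For Lebesgue almost every tuple $g$ of polynomials of degree at most $D$, there is $\kappa$ such that all tuples in a $C^1$ neighborhood of $g$ are $\kappa$-stable. In particular, for every integer $k\ge1$, the tuples that are stable for some $\kappa$ contain an open dense subset of the space of $C^k$ tuples.*

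These neighborhoods contain functions of smoothness exactly $r$. The next result shows that restricting to them does not improve the minimax exponent.

**Proposition 1.** *Let $\rho$ be uniform, let the noise be standard Gaussian, and let $c_0,\kappa$ be large enough.*

1. *Every estimator has worst-case risk at least $cm^{-2r/(2r+1)}$ on $\mathcal W_{r,c_0,\kappa}$.*
2. *If a basic node is joined to the root, every estimator that is affine in $(y_1,\dots,y_m)$ has worst-case risk at least $cm^{-2r/(2r+d)}$ on $\mathcal W_{r,c_0,\kappa}$.*

Thus (4) is optimal up to the logarithm. For the trees in part 2, it is beyond kernel ridge regression, kernel interpolation and gradient descent with a fixed tangent kernel.

We finally pass to global minima, using localized spikes as in [1], [17]. Put $\tau=\min\{m^{-1},\frac12\min_{i\ne j}\|x_i-x_j\|_2\}$ and
$$\hat h(x)=\hat f(x)+\sum_{i=1}^m(y_i-\hat f(x_i))\,\sigma(1-\|x-x_i\|_1/\tau).$$

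**Corollary 1.** *Under the assumptions of Theorem 1, $\hat h$ almost surely interpolates the data. It is a global minimum of ERM on fully connected ReLU nets of bounded depth and width $O(m)$, it satisfies (4), and it is computed in $O(m^2\log^3m)$ operations.*

## IV. Related Work and Discussions

Horowitz and Mammen [2] proved the univariate rate for nested additive models. Rates for deep nets were obtained in [3]–[5], and for Kolmogorov–Arnold networks in [18]. These estimators are defined by global optimization. For one hidden node, Horowitz [19] gave an explicit kernel estimator under stronger regularity assumptions. The existence of well-generalizing interpolating nets is due to [1], [17], and Haas et al. [8] obtained benign interpolation in the kernel regime by modifying the activation.

Compared with this work, our results have two new features. To our knowledge, Theorem 1 is the first minimax guarantee for gradient descent with nonparametric inner and outer functions, and it holds at every fixed depth. Theorem 3 gives generic infinitesimal identifiability for such compositions with no loss of derivatives. Identifiability theorems for nets with a known activation, such as Fefferman's [20], concern finitely many parameters.

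Several ideas in the proofs come from elsewhere. The descent argument uses the tangential cone condition of Hanke, Neubauer and Scherzer [21]. Stability estimates were used for polynomial-time computation in statistical inverse problems by Nickl and Wang [22]. Compactness arguments for sums of univariate function spaces go back at least to [23]. Lemma 1 is a form of Abel's elimination method from web geometry [24]. The proof of Theorem 3 also uses compensated compactness [25] and Mellin analysis at corners [26].

The results have limits. The constants, including the success probability of one run, are not explicit and may depend very badly on the tree and on $\kappa$. The algorithm uses the tree, the smoothness, a wavelet parameterization and clipping, so it is not plain stochastic gradient descent on a fully connected net. Unlike [1], we need the input density to be bounded below, and we make no claim for unstable targets. Components of several variables and the case $r\le1$ are not covered.

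## V. Proofs

Write $|u|_g=\sum_e|u_e(z_e)|$ and $\|u\|_g=\||u|_g\|$. By (2), $|u|_g$ and $\sum_e|\dot q_e|$ are pointwise comparable, with constants depending only on the tree and a bound for the slopes.

### A. Convergence of gradient descent

**Proof of Theorem 1.** Put $\varepsilon=n^{-r}$, so that $m\varepsilon^2=n\log m$ and $\eta\varepsilon^2=1/m$. Let $P$ denote expectation under $\rho$. All node and edge values are bounded uniformly over $\Theta$, so we may assume that $m$ is large.

*Step 1: normalization.* By affine changes of the hidden values, represent $f^*$ by a tuple $g^*$ with $Pq_e^*=0$ for $e\ne e_0$ and $P(z_w^*)^2=1$ for hidden $w$. Since the variances are bounded below, the Hölder norms and the stability constant remain bounded. After multiplying by a smooth cutoff, the $g_e^*$ are supported in a fixed interval.

In this proof, dots and $|u|$ refer to $g^*$. Let
$$\dot N=\big((P\dot q_e)_{e\ne e_0},\ (2Pz_w^*\dot z_w)_w\big).$$
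Take means in (3), and also sum over $e\to w$ and pair with $z_w^*$. This bounds $|\beta_e|$ for $e\ne e_0$, and $|\alpha_w|$, by $C(\|A_{g^*}u\|_\rho+|\dot N|)$. The remaining term $\dot q_{e_0}$ is determined by $A_{g^*}u$ and the other edges into the root. Hence
$$\big\||u|\big\|_\rho\le C\big(\|A_{g^*}u\|_\rho+|\dot N|\big).\tag{5}$$

*Step 2: linearization.* We use the standard bounds
$$|\langle g,\psi_\lambda\rangle|\le C\|g\|_{C^r}2^{-|\lambda|(r+1/2)},\qquad\sum_{|\lambda|=j}|\psi_\lambda^{(i)}|\le C2^{j(i+1/2)}\quad(i=0,1).$$
For $B\ge B_0$, the retained wavelet coefficients of $g^*$ form a point $\theta^*\in\Theta$. Moreover $\|g_{\theta^*}-g^*\|_\infty\le C\varepsilon$, and $\|g_{\theta^*}'-g^{*\prime}\|_\infty\to0$ uniformly over the class.

Let $\theta\in\Theta$ satisfy $|\theta-\theta^*|\le\delta$ in Euclidean norm, and put $u=g_\theta-g_{\theta^*}$. Then
$$\|u_e\|_\infty+\|u_e'\|_\infty\le C\sum_{j\ge0}\min\{\delta2^{3j/2},2^{-j(r-1)}\},$$
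which tends to zero with $\delta$ because $r>1$. So for any $\omega\in(0,1)$ there is $\delta\in(0,1]$, independent of $m$, such that for large $m$,
$$\|u_e'\|_\infty\le\omega,\qquad|z_e^\theta-z_e^*|\le\omega,\qquad|g_{\theta,e}'(s)-g_e^{*\prime}(z_e^*)|\le\omega$$
for all $s$ between $z_e^*$ and $z_e^\theta$.

Let $\mathsf D$ denote the backpropagated derivative at $\theta$ in the direction $\theta-\theta^*$. Then
$$q_e^\theta-q_e^*=u_e(z_e^*)+\big(g_e^{*\prime}(z_e^*)+O(\omega)\big)(z_e^\theta-z_e^*)+O(\varepsilon),$$
$$\mathsf Dq_e^\theta=u_e(z_e^*)+O(\omega|z_e^\theta-z_e^*|)+\big(g_e^{*\prime}(z_e^*)+O(\omega)\big)\mathsf Dz_e^\theta.$$
Comparing with (2) and inducting from the inputs gives, pointwise,
$$|q_e^\theta-q_e^*-\dot q_e|+|\mathsf Dq_e^\theta-\dot q_e|\le C(\omega|u|+\varepsilon).\tag{6}$$
The same bound holds for $z_w^2$, whose first variation is $2z_w^*\dot z_w$.

*Step 3: concentration.* All iterates lie in the finite set $\Pi(\Theta)$, whose cardinality is at most $\exp(Cm\varepsilon^2)$. With probability at least $1-C/m$, the following statements hold for all $\theta$ in this set.

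- **(a)** For $\phi=f_\theta-f^*$ and $\phi=|u|$, we have $\|\phi\|_m\le2\|\phi\|_\rho+C\varepsilon$ and $\|\phi\|_\rho\le2\|\phi\|_m+C\varepsilon$.
- **(b)** $N(\theta)$ is within $C\varepsilon$ of its population version. The same is true for $g^*$, whose population version is zero.
- **(c)** $|P_m\xi\phi|\le C\varepsilon\|\phi\|_m$ for all $\phi$ in the span of $f_\theta-f^*$ and the coordinates of $\nabla_\theta f_\theta$.

These follow by union bounds. For (a) use Bernstein's inequality for $\phi^2$, and for (b) use Hoeffding's inequality. For (c), condition on the inputs and apply the sub-Gaussian tail bound on a $\frac12$-net of the unit sphere of the span, which has dimension $O(n)$. We work on this event.

*Step 4: descent.* Define $\mathcal E\ge0$ by $\mathcal E^2=\|f_\theta-f^*\|_m^2+|N(\theta)|^2$. Suppose $|\theta-\theta^*|\le\delta$. By (5), (6), (a) and (b),
$$\big\||u|\big\|_\rho\le C(\mathcal E+\varepsilon)+C\omega\big\||u|\big\|_\rho.$$
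For small $\omega$ the last term is absorbed. Using (6), (a) and (b) again,
$$\|\mathsf Df_\theta-(f_\theta-f^*)\|_m+|\mathsf DN-N|\le C(\omega\mathcal E+\varepsilon).$$
Fix $\omega$ small enough, and with it $\delta$. By (c),
$$\langle\nabla\mathcal L,\theta-\theta^*\rangle=P_m\big[(f_\theta-f^*-\xi)\mathsf Df_\theta\big]+N\cdot\mathsf DN\ge\tfrac12\mathcal E^2-C\varepsilon^2.$$

Since $\sum_\lambda(I\psi_\lambda)^2\le Cn$, the derivatives of $f_\theta$ and $N$ in any unit direction are bounded by $C\sqrt n$. With (c), this gives $|\nabla\mathcal L|\le C\sqrt n(\mathcal E+\varepsilon)$. Clipping does not increase the distance to $\theta^*$, and $\Theta$ has bounded diameter. So the next iterate $\theta^+$ satisfies
$$|\theta^+-\theta^*|^2\le|\theta-\theta^*|^2-\eta(\mathcal E^2-C\varepsilon^2)+C\eta^2n(\mathcal E^2+\varepsilon^2)+C\sqrt n\,m^{-2}.$$
As $\eta n\to0$, there is $C_1$ such that the squared distance falls by at least $2/m$ whenever $\mathcal E>C_1\varepsilon$. A run with $|\theta_0-\theta^*|\le\delta$ therefore stays in this ball until it reaches an iterate with $\mathcal E\le C_1\varepsilon$. This happens within $m$ steps.

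*Step 5: initialization and selection.* Levels above $j_0$ contribute at most $C2^{-rj_0}$ to $|\theta_0-\theta^*|$. Choose $j_0$ so that this is below $\delta/2$. Only a bounded number of coordinates remain, so $|\theta_0-\theta^*|\le\delta$ has probability at least a constant $p>0$. All runs miss this ball with probability at most $(1-p)^{\log^2m}\le C/m$.

If some iterate $\theta$ has $\mathcal E\le C_1\varepsilon$, the selection rule and (c) give
$$\|\hat f-f^*\|_m^2\le\|f_\theta-f^*\|_m^2+C\varepsilon\big(\|\hat f-f^*\|_m+\|f_\theta-f^*\|_m\big).$$
By (a), $\|\hat f-f^*\|_\rho\le C\varepsilon$. The exceptional events contribute $O(1/m)$ to the risk. ∎

**Proof of Corollary 1.** The spikes are nonzero on disjoint sets, and the $i$th equals one at $x_i$. Hence $\hat h$ interpolates. They require two hidden layers of width $O(m)$, and depths are equalized using $t=\sigma(t)-\sigma(-t)$. Finally, $\mathbf E\|\hat h-\hat f\|_\rho^2\le Cm\cdot m^{-d}\le C/m$. ∎

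### B. Stability of generalized additive models

We begin with a reduction that applies to every tree. Take numbers $\alpha_v,\beta_e$ with $\alpha_o=0$ and $\sum_{e\to o}\beta_e=0$. For an edge $e$ from $w$ to $v$, set
$$u_e(s)=\alpha_vg_e(s)+\beta_e-g_e'(s)\Big(\alpha_ws+\sum_{e'\to w}\beta_{e'}\Big),$$
omitting the last term if $w$ is an input. By induction, this variation has $\dot q_e=\alpha_vq_e+\beta_e$ and $A_gu=0$. If the hidden values are nonconstant, subtracting a variation of this form makes any $u$ *reduced*, meaning that
$$\int\dot q_e=0\quad(e\ne e_0),\qquad\operatorname{Cov}(z_w,\dot z_w)=0\quad(w\text{ hidden}).$$
Consequently, if $g$ has nonconstant hidden values, $g^k\to g$ in $C^1$, and $g^k$ is not $k$-stable, there are continuous $u^k$ such that
$$u^k\text{ is reduced for }g^k,\qquad\|u^k\|_{g^k}=1,\qquad\|A_{g^k}u^k\|\to0.\tag{7}$$

**Proof of Theorem 2.** Suppose that $f_1,f_2$ are nonconstant and that (7) holds with $g^k=g$. Write $z=\sum_jf_j(x^{(j)})$ and $U^k=\sum_ju_j^k(x^{(j)})$, so that
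$$A_gu^k=u_0^k(z)+h'(z)U^k.$$

Fix $j$ and $s\in[-1,1]$, and take $i\in\{1,2\}\setminus\{j\}$. Choose $x$ with $x^{(j)}=s$, with the other coordinates interior, and with $f_i'(x^{(i)})\ne0$. Moving $x^{(i)}$ slightly, we can also arrange $h'(z(x))\ne0$. Put $\phi_k=-u_0^k/h'$ near $z(x)$. Then $U^k-\phi_k(z)\to0$ in $L^2$ near $x$. Since $\partial_iz\ne0$ there, the $\phi_k$ are bounded in $L^2$ near $z(x)$.

Average over the coordinates other than $x^{(j)}$, using a bounded product density supported close to $x$ under which $f_i(x^{(i)})$ has a smooth density. For a smooth kernel $K$ of small support and bounded constants $c_k$, we obtain
$$u_j^k=\int\phi_k(t)K(t-f_j)\,dt-c_k+o(1)\qquad\text{in }L^2\text{ near }s.$$
The functions $y\mapsto\int\phi_k(t)K(t-y)\,dt$ are bounded in $C^2$ near $f_j(s)$. By the Arzelà–Ascoli theorem and compactness of $[-1,1]$, along a subsequence each $u_j^k$ converges in $L^2$ to a $C^1$ function $u_j$.

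Let $U=\sum_ju_j(x^{(j)})$. Then $h'(z)U$ is a function of $z$, being a limit of such functions. Hence
$$u_j'(x^{(j)})f_i'(x^{(i)})=u_i'(x^{(i)})f_j'(x^{(j)})$$
wherever $h'(z)f_i'(x^{(i)})\ne0$. By continuity and the assumption on $h$, this holds wherever $f_i'(x^{(i)})\ne0$. Taking $i=1,2$ shows that $u_j'=\alpha f_j'$ for all $j$, with one constant $\alpha$.

The limits $u_j$ are centered and $\operatorname{Cov}(z,U)=0$, so they all vanish. Then $u_0^k(z)\to0$ as well, contradicting (7). ∎

### C. Generic stability on composition trees

We first show that $A_g$ generically has only the trivial kernel described above. We then exclude approximate kernel elements that oscillate or concentrate.

We identify a hidden node with its outgoing edge. For hidden nodes, write $c\preceq w$ if $c=w$ or a path leads from $c$ to $w$. Let $\mathcal B$ be the set of basic nodes, and let $g_{bj}$ be the component from input $j$ to $b\in\mathcal B$. Then
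$$\nabla z_w=\sum_{b\in\mathcal B}\pi_{bw}\nabla z_b,\qquad\pi_{bw}=\prod_{b\preceq c\prec w}g_c'(z_c),\qquad\nabla z_b=(g_{bj}'(x^{(j)}))_j,\tag{8}$$
where $\pi_{bw}=0$ unless $b\preceq w$. Distinct hidden nodes have distinct sets of basic nodes below them. So if no slope vanishes, the vectors $(\pi_{bw})_b$ and $(\pi_{bw'})_b$ are linearly independent for $w\ne w'$.

We call the numbers $g_e^{(k)}(z_e(x))$ the *jet* of $g$ at $x$.

**Lemma 1.** *Let $\mathbb K$ be a field of characteristic zero, and let $\mathbb F$ be the fraction field of the power series ring $\mathbb K[[x]]$. Let $\zeta,\zeta_1,\dots,\zeta_l\in\mathbb K[[x]]$ have no constant term, with $d\zeta\wedge d\zeta_i\ne0$ for all $i$. Let $\mathcal R$ be a finite sum of spaces $b'\mathbb K[[\zeta_i]]$ with $b'\in\mathbb F$, and let $H$ be a polynomial with coefficients in $\mathbb F$.*

1. *If $H(k)\zeta^k\in\mathcal R$ for all $k\ge1$, then $H=0$.*
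2. *If $H(k)\zeta^k\in\mathcal R+b\mathbb K[[\zeta]]$ for all $k\ge1$, where $b\ne0$, then $d(p/b)\wedge d\zeta=0$ for every coefficient $p$ of $H$.*

**Proof.** For part 1, pick a nonzero summand $b'\mathbb K[[\zeta_l]]$ and a vector field $X$ with $X\zeta_l=0$ and $X\zeta\ne0$. The operator $\phi\mapsto X(\phi/b')$ maps $\mathcal R$ into a sum of the same kind with fewer summands belonging to $\zeta_l$. It maps $H(k)\zeta^k$ to $\tilde H(k)\zeta^k$, where $\deg\tilde H=\deg H+1$ if $H\ne0$. Eliminate $\zeta_l$ in this way, then $\zeta_{l-1}$, and so on. If $H\ne0$, we end with a nonzero polynomial that vanishes at every positive integer, which is impossible.

For part 2, apply $\phi\mapsto X(\phi/b)$ with $X=\partial_i\zeta\,\partial_j-\partial_j\zeta\,\partial_i$, and use part 1. ∎

**Lemma 2.** *There is a nonzero polynomial $Q$ in finitely many jet coordinates, depending only on $\mathcal T$, with the following property. Let $g$ be smooth, and let $u$ be measurable with $\|u\|_g<\infty$ and $A_gu=0$. On each connected open subset of the cube where $Q\ne0$, there are constants $\alpha_v,\beta_e$, with $\alpha_o=0$, such that*
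$$\dot q_e=\alpha_vq_e+\beta_e\quad\text{a.e., for all }e\to v.\tag{9}$$

**Proof.** We first prove a formal version. Let $\mathbb K=\mathbb R(c_{e,k}:k\ge1)$ be the field of rational functions in independent indeterminates, and put $g_e(s)=\sum_{k\ge1}c_{e,k}s^k/k!$. By (8), any two non-root nodes have linearly independent differentials at the origin. Suppose that $u_e\in\mathbb K[[s]]$ and $A_gu=0$.

Fix a hidden node $w$. Apply the derivation $\partial=\partial/\partial c_{w,k}$ coefficientwise to (2). It adds the term $\dot z_wz_w^{k-1}/(k-1)!$ on the edge $w$. Each later node value has derivative equal to $z_w^k/k!$ times a factor independent of $k$. Therefore
$$0=k!\,A_g(\partial u)+k\,a_w\dot z_wz_w^{k-1}+p\,z_w^k,$$
with $p$ independent of $k$. The range of $A_g$ is $\sum_ea_e\mathbb K[[z_e]]$, and only one edge leaves $w$. Lemma 1(2) gives $d\dot z_w\wedge dz_w=0$. Using $z_w$ as a formal coordinate, we conclude that $\dot z_w=\phi_w(z_w)$ for a power series $\phi_w$.

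By (2), each $\dot q_e$ now has the form $\gamma_e(z_e)$. With $\phi_o=0$, we have
$$\sum_{e\to v}\gamma_e(z_e)=\phi_v(z_v).$$
For hidden $v$, choose $e\to v$ and differentiate this identity in $c_{e,k}$:
$$\phi_v'(z_v)z_e^k\in\mathbb K[[z_v]]+\sum_{e'\to v}\mathbb K[[z_{e'}]].$$
Lemma 1(2) gives $\phi_v''=0$. Put $\alpha_v=\phi_v'$ and $\chi_e=\gamma_e-\alpha_vg_e$. Then $\sum_{e\to v}\chi_e(z_e)$ is constant, for hidden $v$ and for $v=o$.

If $v$ is basic, the $z_e$ are distinct coordinates, so every $\chi_e$ is constant. Otherwise, take a node $w\to v$ and an edge $e'\to w$, and differentiate in $c_{e',k}$. This gives
$$\chi_w'(z_w)z_{e'}^k\in\sum_{e\to v}\mathbb K[[z_e]].$$
The tail of $e'$ is not joined to $v$, so Lemma 1(1) yields $\chi_w'=0$. Thus (9) holds formally.

It follows that the expressions
$$\partial_1z_v\,\partial_j\partial_1\dot z_v-\partial_j\partial_1z_v\,\partial_1\dot z_v,\qquad\partial_1z_v\,\partial_j\dot q_e-\partial_jq_e\,\partial_1\dot z_v\quad(e\to v)\tag{10}$$
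vanish. At the origin, each is a $\mathbb K$-linear form $\Lambda$ in finitely many coefficients of $u$, and it vanishes whenever all the forms $\partial^\nu(A_gu)(0)$ vanish. Since $u$ ranges over the full algebraic dual of the space of such forms, $\Lambda$ is a finite combination of the latter forms. Clearing denominators gives
$$Q_0\Lambda=\sum_\nu R_\nu\,\partial^\nu(A_gu),$$
where $Q_0\ne0$ and the $R_\nu$ are polynomials in the jet. We take one $Q_0$ for all expressions in (10).

This is a polynomial identity in the derivatives of $g$ and $u$. It therefore holds at every point for all smooth $g,u$. By density it holds in the sense of distributions when $\|u\|_g<\infty$.

Take $Q=Q_0\prod_v\partial_1z_v$, the product running over the non-input nodes. If $A_gu=0$, the expressions (10) vanish where $Q\ne0$. The first says that $\partial_1\dot z_v/\partial_1z_v$ is a constant $\alpha_v$, which is zero at the root. The second then gives (9). ∎

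We next record the required general position properties. Each $x\in\mathbb I^d$ lies in a unique relatively open face, possibly the interior or a vertex. A *tangential gradient* is a gradient along that face. Put
$$Z(x)=\{c\text{ hidden}:g_c'(z_c(x))=0\}.$$
A *cut* of a nonbasic hidden node $w$ is a set of pairwise incomparable nodes $c\prec w$ that meets the path from every basic $b\preceq w$ to $w$. A cut has at least two elements, and it determines $w$ as their lowest common ancestor. For any choice of components, $z_w$ is a function of the values on a cut.

For hidden $w$, partition the cube into three sets.

- $Y_w$ consists of the points where all $\pi_{bw}$ vanish, or equivalently where $Z(x)$ contains a cut of $w$. It is empty for basic $w$.
- $S_w$ consists of the other points where the tangential gradient of $z_w$ vanishes.
- $R_w$ consists of the remaining points.

For an input $w$, put $R_w=\mathbb I^d$ and $Y_w=S_w=\varnothing$. Dimensions below are those of semialgebraic sets, for which we use the standard fiber dimension formula [27].

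**Lemma 3.** *For large $D$, almost every tuple of polynomials of degree at most $D$ has nonconstant components, satisfies $Q\not\equiv0$, and has the following properties.*

- **(G1)** *At every $x$, the tangential gradients of $g_c'(z_c)$, $c\in Z(x)$, are linearly independent.*
- **(G2)** *Each $S_w$ is finite, and $Z=\varnothing$ on it. For $w\ne w'$, $S_w\cap S_{w'}$ contains only vertices.*
- **(G3)** *At each vertex, the gradients of the hidden values have no zero entry and are pairwise nonproportional.*
- **(G4)** *Level sets of two distinct non-root nodes meet in dimension at most $d-2$.*
- **(G5)** *On every slice $x^{(j)}=s$, $s\in[-1,1]$, the functions $\bar a_b=a_bg_b'(z_b)$, $b\in\mathcal B$, are linearly independent.*

**Proof.** For fixed $x$, the map from $g$ to its jet of orders $0,\dots,D$ is a polynomial bijection with polynomial inverse, as one sees by working upward from the inputs. Let $F$ be a face and $\Sigma$ a semialgebraic set of jets. The pairs $(x,g)$ with $x\in F$ and jet in $\Sigma$ form a set of dimension $\dim F+\dim\Sigma$. So for almost every $g$, the jet lies in $\Sigma$ at no point of $F$ if $\operatorname{codim}\Sigma>\dim F$, and at finitely many points if equality holds.

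With (8), this gives the first two assertions and (G3). Property (G1) is the parametric transversality theorem, applied on each face to each set of slope coordinates.

For (G2), let $l=\dim F\ge1$. If some $\pi_{bw}\ne0$, vanishing of the tangential gradient in (8) has codimension $l$. Requiring a zero slope as well gives codimension $l+1$. If no slope vanishes, the conditions for two nodes have codimension $2l$. Vertices are covered by (G1).

For (G4), suppose that $z_w$ and $z_{w'}$ are both constant on a smooth $(d-1)$-dimensional piece $M$. They cannot both be inputs. After interchanging them if necessary, there is a basic $b\preceq w'$ that is neither equal to nor below $w$. Replace $w'$ by the lowest node on the path from $b$ to $w'$ that is constant on an open part of $M$, and shrink $M$ to that part. Then $\pi_{bw'}\ne0$ on a dense open subset of $M$.

By (G1) and (G2), the set $\{\nabla z_w=0\}$ has dimension at most $d-2$. So there is $x\in M$ with $\pi_{bw'}(x)\ne0$ and $\partial_jz_w(x)\ne0$ for some $j$. Take $i\ne j$, and consider the level curve of $z_w$ through $x$ in the $(i,j)$ coordinate plane, parameterized by $x^{(i)}$. This curve does not depend on $g_{bi}$.

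The $k$th derivative of $z_{w'}$ along the curve is $\pi_{bw'}g_{bi}^{(k)}$ plus a rational function of the jet that involves no $g_{bi}^{(k')}$ with $k'\ge k$. Its vanishing for $k=1,\dots,d+1$ has codimension $d+1$, so it generically never occurs.

For (G5), fix $i\ne j$. At a point where $Z=\varnothing$ and all $\partial_iz_b\ne0$, we have
$$\partial_i^k\bar a_b=a_b(\partial_iz_b)^kg_b^{(k+1)}+\cdots,$$
where the omitted terms involve no derivative of order above $k$ of any $g_{b'}$, $b'\in\mathcal B$. Hence the entries of the matrix $(\partial_i^k\bar a_b)$, $1\le k\le|\mathcal B|+d$, can serve as jet coordinates. Rank deficiency of this matrix has codimension $d+1$, so generically it has full column rank at all such points. By (G4), every slice contains such a point. ∎

From now on, $g$ is a tuple as in Lemma 3.

**Lemma 4.** *If $u$ is reduced, $\|u\|_g<\infty$ and $A_gu=0$, then $\|u\|_g=0$.*

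**Proof.** The set $\{Q\ne0\}$ is dense in the open cube and has finitely many connected components. On each, (2) and (9) show that $u_e(z_e)$ is a polynomial in $z_e$. So, up to a null set, $u_e$ is piecewise polynomial on the range of $z_e$, with finitely many breakpoints.

Let $s$ be a breakpoint in the interior of the range of $z_w$. The level set $\{z_w=s\}$ disconnects the open cube, so it has dimension $d-1$. By (G1), (G2) and (G4), it contains an interior point where $\nabla z_w\ne0$ and no other node takes a breakpoint value.

On each side of the level set near this point, $A_gu=0$ is a polynomial identity. Subtracting the two identities gives
$$\sum_{e\text{ leaving }w}a_e\,(p_e^+-p_e^-)(z_w)\equiv0,$$
where $p_e^\pm$ are the two pieces of $u_e$. If $w$ is hidden, there is one term and $a_w\not\equiv0$. If $w$ is an input, (G5) applies. In both cases $p_e^+=p_e^-$.

Thus all $u_e$ are polynomials, and (9) holds on the whole cube. Since $u$ is reduced, $\alpha_v=0$ and $\beta_e=0$ for $e\ne e_0$. Finally, $A_gu=0$ gives $\dot q_{e_0}=0$. ∎

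The next two lemmas control concentration, first away from the vertices and then at them.

**Lemma 5.** *Let $\Phi^k\to\Phi$ in $C^1(\mathbb I^d;\mathbb R^p)$, where $\Phi$ is polynomial and its tangential differential at $x_0$ has rank $p$. Suppose that nonnegative measures $H_k(\Phi^k(x))\,dx$ on $\mathbb I^d$ converge weakly to $\nu$. Then, near $x_0$, $\nu$ vanishes on every semialgebraic set that meets each fiber of $\Phi$ in dimension less than $d-p$.*

**Proof.** Complete $\Phi^k$ to coordinates $(s,x'')$, where $x''$ consists of $d-p$ original coordinates and includes those equal to $\pm1$ at $x_0$. On a fixed product neighborhood, the measures become $H_k(s)J_k(s,x'')\,ds\,dx''$, with $J_k\to J>0$ uniformly. Their limit has the form $J\cdot(\mu\otimes dx'')$ for a measure $\mu$. Fubini's theorem finishes the proof. ∎

**Lemma 6.** *Let $\Gamma=[0,\infty)^d$, and let $\ell_1,\dots,\ell_l$ be pairwise nonproportional linear forms with positive coefficients. There are $\delta,c>0$ such that, whenever $t_i(0)=0$ and $t_i-\ell_i$ is $\delta$-Lipschitz on $\mathbb R^d$,*
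$$\int_\Gamma\Big(\sum_iv_i(t_i)\Big)^2\ge c\sum_i\int_\Gamma v_i(t_i)^2$$
*for all bounded, compactly supported Borel functions $v_i$.*

**Proof.** First let $t_i=\ell_i$. Put $V_i(s)=e^{sd/2}v_i(e^s)$, and let $\mathbb S$ be the part of the unit sphere in $\Gamma$. By polar coordinates and Plancherel's theorem, the left side equals
$$\int_{\mathbb R}\int_{\mathbb S}\Big|\sum_i\widehat V_i(\omega)\,\ell_i(y)^{-d/2+\mathrm i\omega}\Big|^2dy\,d\omega.$$

For each $\lambda=-d/2+\mathrm i\omega$, the functions $\ell_i^\lambda$ are linearly independent. Indeed, a relation on $\mathbb S$ extends to $\Gamma$ by homogeneity. On a generic line it reads $\sum_ic_i(1+b_is)^\lambda=0$ with distinct $b_i$. Since $\binom\lambda k\ne0$, we get $\sum_ic_ib_i^k=0$ for all $k\ge0$, so every $c_i$ is zero.

Their Gram matrix on $\mathbb S$ is therefore positive definite, and it is continuous in $\omega$. Its diagonal is constant. Its other entries tend to zero as $|\omega|\to\infty$ by the Riemann–Lebesgue lemma, because $\log(\ell_i/\ell_j)$ has a density. So it is uniformly positive definite, which proves the linear case.

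In general, fix $i\ne j$ and choose vectors $p_i,p_j$ dual to $\ell_i,\ell_j$. The map
$$\Psi(x)=x+(t_i-\ell_i)(x)\,p_i+(t_j-\ell_j)(x)\,p_j$$
is bi-Lipschitz with Jacobian $1+O(\delta)$. It satisfies $\ell_i\circ\Psi=t_i$ and $\ell_j\circ\Psi=t_j$. The symmetric difference of $\Psi(\Gamma)$ and $\Gamma$ lies in the cone $\{\operatorname{dist}(x,\partial\Gamma)\le C\delta|x|\}$. By homogeneity, the integral of $v_i(\ell_i)^2$ over this cone is $O(\delta)\|V_i\|_2^2$. Hence
$$\Big|\int_\Gamma v_i(t_i)v_j(t_j)-\int_\Gamma v_i(\ell_i)v_j(\ell_j)\Big|\le C\delta\|V_i\|_2\|V_j\|_2.$$
The same holds for $i=j$, using one correction term in $\Psi$. Taking $\delta$ small completes the proof. ∎

**Proof of Theorem 3.** If no $C^1$ neighborhood of $g$ has a common stability constant, we obtain $g^k\to g$ and $u^k$ as in (7). Superscripts $k$ refer to $g^k$, and we pass to subsequences freely. We show that $\|u^k\|_{g^k}\to0$, which is a contradiction.

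*Step 1: the weak limit is zero.* Near an interior point where $\nabla z_e\ne0$, use $z_e^k$ as a coordinate. This shows that $u_e^k$ is locally bounded in $L^2$ on the open set of values taken at such points. Let $u_e$ be its weak limit there. These points have full measure in the cube, so the same charts give $u_e^k(z_e^k)\rightharpoonup u_e(z_e)$ in $L^2(\mathbb I^d)$. The slopes converge uniformly, so $u$ is reduced and $A_gu=0$. By Lemma 4, $u=0$.

*Step 2: limiting measures.* For a non-root node $w$, put
$$T_w^k=\sum_{e\text{ leaving }w}a_e^ku_e^k(z_w^k),$$
so that $A_{g^k}u^k=\sum_wT_w^k$. Define the weak limits of measures
$$\nu_w=\lim_k\sum_{e\text{ leaving }w}u_e^k(z_w^k)^2dx,\qquad\nu_{ww'}=\lim_kT_w^kT_{w'}^k\,dx.$$
By Cauchy–Schwarz, $|\nu_{ww'}|(E)^2\le C\nu_w(E)\nu_{w'}(E)$ for Borel sets $E$. We record two facts.

**(i)** On $R_w$, the measure $\nu_w$ vanishes on every semialgebraic set meeting each level set of $z_w$ in dimension at most $d-2$. For hidden $w$ this is Lemma 5. For an input it follows from the product form of $\nu_w$. In particular, points are null, and by (G4) so are the level sets of all other nodes. Thus $Z(x)\subset\{w\}$ for $\nu_w$-almost every $x\in R_w$.

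**(ii)** For $\nu_w$-almost every $x\in Y_w$, the set $Z(x)$ is exactly a cut of $w$. To see this, fix a cut $\mathcal C$. By (G1), Lemma 5 applies with $\Phi^k=(z_c^k)_{c\in\mathcal C}$ at each point where $\mathcal C\subset Z(x)$. Also by (G1), the set where this inclusion is strict has dimension less than $d-|\mathcal C|$.

*Step 3: different nodes interact only at vertices.* Let $w\ne w'$. We show that $\nu_{ww'}$ vanishes off the vertices.

The set where $Z(x)$ is a cut of $w$ is $\nu_{w'}$-null. This follows from (i), (ii) and (G2), because a cut has at least two elements and determines its node. Hence $\nu_{ww'}$ vanishes on $Y_w$, and likewise on $Y_{w'}$.

A point of the finite set $S_w$ that is not a vertex lies in $R_{w'}$ by (G2), so it is $\nu_{w'}$-null. The same holds with $w,w'$ exchanged.

It remains to consider $R_w\cap R_{w'}$. Let $E$ be the union of the boundary of the cube and the set $\{dz_w\wedge dz_{w'}=0\}$. By (G3), $\dim E\le d-1$.

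Near a point outside $E$, use $z_w^k,z_{w'}^k$ as two coordinates. The integral of a continuous test function of small support against $T_w^kT_{w'}^k$ becomes a sum of terms
$$\iint K_k(s,t)\,u_e^k(s)\,u_{e'}^k(t)\,ds\,dt,$$
where the $K_k$ converge uniformly and have a common compact support. These terms tend to zero by Step 1.

Only finitely many level sets of $z_w$ meet $E$ in dimension $d-1$. By (i), their union is null for $\nu_{w'}$ on $R_{w'}$, and the rest of $E$ is null for $\nu_w$ on $R_w$. This proves the claim.

*Step 4: all mass lies at vertices.* Since $\|A_{g^k}u^k\|\to0$, we have $\sum_{w,w'}\nu_{ww'}=0$. By Step 3, each nonnegative measure $\nu_{ww}$ is carried by the vertices.

For an input $j$, the measure $\nu_{jj}\le C\nu_j$ has no atoms, so $T_j^k\to0$ in $L^2$. By (G5) and compactness, the Gram matrices of $(\bar a_b^k)_b$ on the slices $x^{(j)}=s$ are uniformly positive definite for large $k$. Therefore $\nu_j=0$.

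For hidden $w$, we have $\nu_{ww}=a_w^2\nu_w$. By (i), (ii) and (G2), the set $Z(x)$ contains no node above $w$ for $\nu_w$-almost every $x$. So $a_w\ne0$ holds $\nu_w$-almost everywhere, and $\nu_w$ is carried by the vertices.

*Step 5: vertices carry no mass.* Move a vertex to the origin, with inward cone $\Gamma=[0,\infty)^d$.

Suppose that $\nabla z_w(0)$ has entries of both signs. Then $z_w$ takes the value $z_w(0)$ at a nearby interior point with nonzero gradient. By Step 4, $u_w^k\to0$ in $L^2$ near this value. Since $\partial_1z_w(0)\ne0$, a change of variables gives $\nu_w(\{0\})=0$.

Let $W$ be the set of the remaining hidden nodes. By (G3), the forms $\ell_w=\pm dz_w(0)$, $w\in W$, satisfy the assumptions of Lemma 6 for suitable signs. Put $t_w^k=\pm(z_w^k-z_w^k(0))$. For small $\varrho$ and large $k$, the function $t_w^k-\ell_w$ is $\delta$-Lipschitz on $\Gamma_\varrho=\Gamma\cap\{|x|\le\varrho\}$. Extend it to $\mathbb R^d$ with the same constant. Taking $\delta$ small, we have $c|x|\le t_w^k(x)\le C|x|$ on $\Gamma$. Set
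$$v_w^k(s)=a_w(0)\,u_w^k(z_w^k(0)\pm s)\,\mathbf 1_{[0,c\varrho]}(s).$$

On $\Gamma$, the function $v_w^k(t_w^k)$ is supported in $\Gamma_\varrho$. It differs from $T_w^k$ by $o(1)$ in $L^2(\Gamma_\varrho)$, because $\nu_w$ is concentrated at the origin there. Hence $\sum_{w\in W}v_w^k(t_w^k)\to0$ in $L^2(\Gamma)$. By Lemma 6, each summand tends to zero. Since $a_w(0)\ne0$, it follows that $\nu_w(\{0\})=0$.

All $\nu_w$ vanish, which is the desired contradiction. The density assertion follows from the Weierstrass theorem. ∎

### D. Lower bounds

**Proof of Proposition 1.** Take $g$ from Theorem 3, cut off outside a neighborhood of the ranges of its nodes. For large $c_0,\kappa$, the class contains $F_{g+u}$ whenever $u$ is small in $C^r$.

For part 1, choose a compact interval in the range of $z_{e_0}$ that avoids the finitely many critical values of its restrictions to faces. On this interval the density of $z_{e_0}$ is bounded above and below. Perturbing $g_{e_0}$ there gives targets $F_g+\phi(z_{e_0})$, in which only $\phi$ is unknown. This is univariate regression over a Hölder ball, whose minimax risk has order $m^{-2r/(2r+1)}$ [28].

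For part 2, we use a bias–variance argument of the kind found in [29]. Let $b$ be a basic node joined to the root. Write the estimator as $\phi_0+\sum_iy_i\phi_i$, where the functions $\phi_i$ depend on the inputs, and let $R$ be its worst-case risk.

Put $K=m^{1/(2r+d)}$ and $\delta=cK^{-r}$ with $c$ small. For $k\in\mathbb Z^d$ with $|k|_\infty\le cK$, add $\pi k_js/K$ to $g_{bj}(s)$ on $[-1,1]$. Also add $\pm\delta\cos Ks$ or $\pm\delta\sin Ks$ to $g_b(s)$. The resulting targets lie in the class. Their half-differences are the real and imaginary parts of $\delta\chi_k$, where the functions $\chi_k=\exp(\mathrm iKz_b+\mathrm i\pi k\cdot x)$ are orthonormal. Since the bias is affine in the target,
$$\delta^2\,\mathbf E\Big\|\sum_i\chi_k(x_i)\phi_i-\chi_k\Big\|^2\le2R.$$

Let $V_k=\mathbf E\sum_i|\langle\phi_i,\chi_k\rangle|^2$. If some $V_k\le1/(4m)$, pairing with $\chi_k$ and using Cauchy–Schwarz shows that the displayed expectation is at least $1/4$. Then $R\ge\delta^2/8$. Otherwise, Bessel's inequality bounds the variance below by $\sum_kV_k\ge c'K^d/m$. In both cases $R\ge c''m^{-2r/(2r+d)}$. ∎

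## References

[1] S.-B. Lin, Y. Wang and D.-X. Zhou, Generalization performance of empirical risk minimization on over-parameterized deep ReLU nets, arXiv:2111.14039.

[2] J. L. Horowitz and E. Mammen, Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions, *Ann. Statist.* 35, 2007.

[3] B. Bauer and M. Kohler, On deep learning as a remedy for the curse of dimensionality in nonparametric regression, *Ann. Statist.* 47, 2019.

[4] J. Schmidt-Hieber, Nonparametric regression using deep neural networks with ReLU activation function, *Ann. Statist.* 48, 2020.

[5] M. Kohler and S. Langer, On the rate of convergence of fully connected deep neural network regression estimates, *Ann. Statist.* 49, 2021.

[6] Z. Allen-Zhu, Y. Li and Z. Song, A convergence theory for deep learning via over-parameterization, *ICML*, 2019.

[7] J. Zhou, P. Wang, Y. Lei, Y. Ying and D.-X. Zhou, Optimal rates for generalization of gradient descent methods with deep neural networks, arXiv:2606.06764.

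[8] M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart, Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension, *NeurIPS*, 2023.

[9] M. Kohler and A. Krzyżak, Analysis of the rate of convergence of an over-parametrized deep neural network estimate learned by gradient descent, preprint, 2022.

[10] A. Braun, M. Kohler and H. Walk, On the rate of convergence of a neural network regression estimate learned by gradient descent, preprint, 2019.

[11] A. Bietti, J. Bruna, C. Sanford and M. J. Song, Learning single-index models with shallow neural networks, *NeurIPS*, 2022.

[12] E. Nichani, A. Damian and J. D. Lee, Provable guarantees for nonlinear feature learning in three-layer neural networks, *NeurIPS*, 2023.

[13] Y. Dandi, L. Pesce, L. Zdeborová and F. Krzakala, The computational advantage of depth: Learning high-dimensional hierarchical functions with gradient descent, preprint, 2025.

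[14] H. Zhou, C. Dovrolis and S. Mussmann, Learning computational structure for sample-efficient prediction, arXiv:2610.28555.

[15] Z. Liu et al., KAN: Kolmogorov–Arnold networks, *ICLR*, 2025.

[16] I. Daubechies, *Ten Lectures on Wavelets*, SIAM, 1992.

[17] N. Mücke and I. Steinwart, Global minima of DNNs: The plenty pantry, preprint, 2019.

[18] W. Liu, E. Chatzi and Z. Lai, On the rate of convergence of Kolmogorov–Arnold network regression estimators, arXiv:2509.19830.

[19] J. L. Horowitz, Nonparametric estimation of a generalized additive model with an unknown link function, *Econometrica* 69, 2001.

[20] C. Fefferman, Reconstructing a neural net from its output, *Rev. Mat. Iberoamericana* 10, 1994.

[21] M. Hanke, A. Neubauer and O. Scherzer, A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, *Numer. Math.* 72, 1995.

[22] R. Nickl and S. Wang, On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms, *J. Eur. Math. Soc.* 26, 2024.

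[23] L. Breiman and J. H. Friedman, Estimating optimal transformations for multiple regression and correlation, *J. Amer. Statist. Assoc.* 80, 1985.

[24] J. V. Pereira and L. Pirio, *An Invitation to Web Geometry*, Springer, 2015.

[25] L. Tartar, Compensated compactness and applications to partial differential equations, in *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV*, Pitman, 1979.

[26] V. A. Kondrat'ev, Boundary value problems for elliptic equations in domains with conical or angular points, *Trudy Moskov. Mat. Obshch.* 16, 1967.

[27] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[28] C. J. Stone, Optimal global rates of convergence for nonparametric regression, *Ann. Statist.* 10, 1982.

[29] S. Hayakawa and T. Suzuki, On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces, *Neural Networks* 123, 2020.
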